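\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\mise}{\mathrm{MISE}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title[Optimal bandwidth functions for asymmetric KDEs]{Optimal bandwidth functions and a universal ranking of asymmetric kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal bandwidth function of shifted sample-smoothing density estimators whose kernels preserve the mean of some monotone transformation. We obtain the exact limit of $n^{4/5}$ times the smallest mean integrated squared error (MISE) over all measurable bandwidth functions, and show that all optimal sequences have the same limiting shape. The normalised estimators with gamma, log-normal, Birnbaum--Saunders, inverse Gaussian and reciprocal inverse Gaussian kernels belong to this class. Optimal tuning ranks them in the same way for every smooth positive density with finite reciprocal mean. The first three have identical asymptotic MISE. That of the last two is larger by a factor between $6^{1/5}$ and $9^{1/5}$, and both bounds are sharp. We also propose a kernel whose optimal MISE is $o(n^{-4/5})$ and find its exact rate and constant under tail conditions. Cross-validation attains the limit without knowledge of the density.
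\end{abstract}

\maketitle

\section{Introduction}

A kernel density estimator (KDE) is itself a density if it replaces each observation by a bump of unit mass. Given i.i.d.\ samples $X_1,\ldots,X_n$ from a density $f$ on an open interval $I$, we study the estimator
\begin{equation}
\hat f(x)=\frac1n\sum_{i=1}^n W_{\sigma(X_i)}(X_i,x).\label{eq:estimator}
\end{equation}
The weight function $W_\sigma(y,\cdot)$ is \emph{proper}, meaning that it is a probability density on $I$, and it concentrates at $y$ as $\sigma\to0$. The \emph{bandwidth function} $\sigma(\cdot)$ decides how much each sample is smoothed. To use Eq.~\eqref{eq:estimator} one has to choose both the bandwidth function and the family $W$. Three lines of work bear on these choices.

\emph{Bandwidth functions:} If the bandwidth depends on the evaluation point, it can be optimised one point at a time. The sample-smoothing estimators of Breiman et al.~\cite{Breiman1977} are harder, because the bias at one point depends on the bandwidths at all others. Abramson showed that a bandwidth proportional to $f^{-1/2}$ cancels the leading term of the pointwise bias \cite{Abramson1982}. Clipped versions of his rule attain fast rates on sets where $f$ is bounded away from zero \cite{Gine2010}. For the integrated error, however, the tails of $f$ can dominate, as Terrell and Scott \cite{Terrell1992} and Hall \cite{Hall1992} discovered. Sain and Scott searched numerically for the best bandwidth function among step functions \cite{Sain1996}.

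\emph{Shifted estimators:} Moving the samples also changes the bias \cite{Samiuddin1990,Jones1994}. If the bump attached to $y$ has standard deviation $h(y)$ and mean $y+h^2(y)\delta(y)$, the leading term of the bias is
\begin{equation}
\tfrac12(h^2f)''-(h^2\delta f)'.\label{eq:formal-bias}
\end{equation}
Hoffmann and Jones derived this expression under a monotonicity condition and used it to treat asymmetric kernels in one framework \cite{Hoffmann2015}. The expansion is not uniform over bandwidth functions, so it gives no lower bound on the error that tuning can achieve.

\emph{Asymmetric kernels:} Gamma (G), log-normal (LN), Birnbaum--Saunders (BS), inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels were introduced for positive data \cite{Chen2000,Jin2003,Scaillet2004}. Proper versions followed \cite{Jeon2013,Hoffmann2015}, and Geenens analysed proper estimators as Mellin convolutions \cite{Geenens2021}. Recent work studies minimax rates \cite{Ouimet2026} and adds further kernels \cite{Craig2026}. Kernels are usually compared with the bandwidth profile implied by their parametrisation, and the outcome then depends on $f$. Hoffmann and Jones close their paper by asking which estimator should be used.

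We solve the bandwidth problem for a class that contains all five proper estimators, and obtain an answer to this question that does not depend on $f$. To our knowledge, the smallest achievable error was not known for any of them. The starting point is that each of these kernels preserves the mean of $x$, $\log x$ or $1/x$ \emph{exactly, at every bandwidth}. Jensen's inequality then controls arbitrary bandwidth functions, including those for which Eq.~\eqref{eq:formal-bias} fails.

Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:optimal} gives the optimal error and bandwidth function for a general shift. Section~\ref{sec:scale} reduces the solution to an integral equation for kernels on the half-line. In Section~\ref{sec:application}, we rank the five estimators and propose one that beats them by an unbounded factor. Section~\ref{sec:discussion} discusses the scope of the results.

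\section{Preliminaries\label{sec:preliminaries}}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $H^k$ for the $L^2$ Sobolev spaces, and $\langle\cdot\rangle$ for expectations. The positive constants $c,C$ may change from line to line. The function $W_\sigma(y,x)$ is jointly measurable and is defined for $0<\sigma<\bar\sigma\le\infty$. Our object of study is
\[
M_n(f)=\inf_{\sigma(\cdot)}\mise\,\hat f,\qquad\text{where}\quad\mise\,\hat f=\big\langle\|\hat f-f\|^2\big\rangle .
\]
The infimum runs over all measurable functions $\sigma:I\to(0,\bar\sigma)$, which may depend on $n$ and $f$.

It is convenient to allow random bandwidths. A \emph{rule} is a Markov kernel $\pi(y,d\sigma)$ from which each sample draws its bandwidth independently. Bandwidth functions and constant bandwidths are special cases. Let
\begin{align*}
T_\pi g(x)&=\int dy\,g(y)\int\pi(y,d\sigma)\,W_\sigma(y,x),\\
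V_\pi g&=\int dy\,g(y)\int\pi(y,d\sigma)\,\|W_\sigma(y,\cdot)\|^2,\\
R_n(\pi,g)&=\|T_\pi g-g\|^2+n^{-1}V_\pi g .
\end{align*}
For $f\in L^2$, the MISE is finite if and only if $V_\pi f$ is, and it then equals $R_n(\pi,f)-n^{-1}\|T_\pi f\|^2$. Hence
\begin{equation}
\Big(1-\frac2n\Big)R_n(\pi,f)-\frac2n\|f\|^2\le\mise\,\hat f\le R_n(\pi,f).\label{eq:mise-R}
\end{equation}
Lemma~\ref{lem:purify} shows that randomisation does not lower the infimum of $R_n$.

Given a smooth function $s$ on $I$ with $s'>0$, define
\[
\delta=-\frac{s''}{2s'},\qquad L\phi=\phi''+2\delta\phi'=s'\Big(\frac{\phi'}{s'}\Big)',\qquad L^*U=U''-2(\delta U)'.
\]
In this notation, Eq.~\eqref{eq:formal-bias} reads $\frac12L^*(h^2f)$.

\begin{defn}\label{def:regular}
Let $Y_\sigma$ have density $W_\sigma(y,\cdot)$. The family $W$ is \emph{regular with natural scale $s$} if there are a smooth function $\omega>0$ and a constant $\kappa>0$ with the following properties.
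\begin{enumerate}
\item[(W1)] $\langle s(Y_\sigma)\rangle=s(y)$ for all $y$ and $\sigma$.
\item[(W2)] As $\sigma\to0$, the variable $(Y_\sigma-y)/(\sigma\omega(y))$ converges in law to a limit with unit second moment, and $\sigma\omega(y)\|W_\sigma(y,\cdot)\|^2\to\kappa$ locally uniformly in $y$. Moreover, $Y_{\sigma_k}\to y$ in probability only if $\sigma_k\to0$.
\item[(W3)] For every compactly supported $g\in H^2(I)$ and constant $\sigma\to0$, we have $\sigma^{-2}(T_\sigma g-g)\to\frac12L^*(\omega^2g)$ in $L^2$.
\end{enumerate}
We call $h(y)=\sigma(y)\omega(y)$ the \emph{effective bandwidth}.
\end{defn}

Conditions (W2) and (W3) express the usual small-bandwidth expansions. The structural assumption is (W1). We also need the ends of the interval to be negligible for at least one way of smoothing.

\begin{defn}\label{def:admissible}
A positive density $f\in L^2(I)\cap H^2_\loc(I)$ is \emph{admissible} if there are rules $\rho_n$ and smooth, compactly supported cut-offs $\chi_k:I\to[0,1]$, equal to one on any given compact set for large $k$, such that
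\[
d_k=\limsup_{n\to\infty}n^{4/5}R_n\big(\rho_n,(1-\chi_k)f\big)\to0\quad\text{as }k\to\infty .
\]
\end{defn}

Explicit sufficient conditions for both definitions are given in Section~\ref{sec:scale}.

\section{Optimal bandwidth functions\label{sec:optimal}}

The solution is expressed in terms of functions that are convex in the natural scale.

\begin{defn}
A function $\phi$ on $I$ is \emph{$s$-convex} if $\phi\circ s^{-1}$ is convex. Equivalently, $L\phi$ is a non-negative measure. We write $m_\phi$ for the density of its absolutely continuous part and, for $\phi\in L^2$, put
\[
D(\phi)=c_\kappa\int dy\,f(y)\,m_\phi^{1/3}(y)-\|\phi\|^2,\qquad c_\kappa=3(\kappa/2)^{2/3}.
\]
\end{defn}

The constant comes from the elementary identity
\begin{equation}
\inf_{v>0}\Big(mv^2+\frac\kappa v\Big)=c_\kappa m^{1/3},\label{eq:elementary}
\end{equation}
in which the unique minimiser for $m>0$ is $v=(\kappa/2m)^{1/3}$.

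\begin{thm}\label{thm:main}
Let $W$ be regular and $f$ admissible. Then $D$ has a unique maximiser $\phi^*$ among the $s$-convex functions in $L^2$, and
\begin{equation}
\lim_{n\to\infty}n^{4/5}M_n(f)=\CC(f),\qquad\text{where}\quad\CC(f)=D(\phi^*)<\infty.\label{eq:main}
\end{equation}
Every sequence of bandwidth functions with $n^{4/5}\mise\,\hat f\to\CC(f)$ satisfies
\begin{align*}
n^{2/5}\big(\langle\hat f\rangle-f\big)&\to\phi^*&&\text{in }L^2,\\
n^{1/5}h_n(X_1)&\to v^*(X_1)&&\text{in probability},
\end{align*}
where $v^*=(\kappa/2m_{\phi^*})^{1/3}$ takes values in $(0,\infty]$.
\end{thm}

Proofs are collected in Appendix~\ref{app:proofs}. The kernel enters Eq.~\eqref{eq:main} only through $\kappa$ and the shift $\delta$. Neither $\CC(f)$ nor $v^*$ involves a derivative of $f$, in contrast with the familiar formulas for a constant bandwidth. The constant is positive if and only if some $s$-convex $\phi\in L^2$ has $m_\phi\ne0$. Whether tuning can improve the rate $n^{-4/5}$ is therefore a property of the shift alone. Appendix~\ref{app:cv} shows that, for bounded $f$, the constant can be attained from the data.

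\section{Scale families\label{sec:scale}}

We now take $I=(0,\infty)$ and consider kernels that multiply each sample by a random factor.

\begin{defn}\label{def:scale}
A \emph{scale family of index $a\in\mathbb R$} is a family in which $W_\sigma(y,\cdot)$ is the density of $y\xi_\sigma$, where the positive random variables $\xi_\sigma$ satisfy the following conditions.
\begin{enumerate}
\item[(S1)] $\langle\xi_\sigma^{1-a}\rangle=1$ if $a\ne1$, and $\langle\log\xi_\sigma\rangle=0$ if $a=1$.
\item[(S2)] The density of $\sigma^{-1}\log\xi_\sigma$ at $z$ tends to the standard normal density as $\sigma\to0$, and is at most $C\e^{-2|z|}$ for small $\sigma$.
\item[(S3)] For each $\sigma_1>0$, the densities of $\xi_\sigma$ with $\sigma\ge\sigma_1$ are uniformly bounded on $[\frac12,2]$.
\end{enumerate}
\end{defn}

Let $\FF$ be the set of positive densities with $f,\,xf',\,x^2f''\in L^2$ and $\int dx\,f(x)/x<\infty$. By Lemma~\ref{lem:scale}, every scale family is regular, with
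\[
s'(y)=y^{-a},\qquad\delta(y)=\frac a{2y},\qquad\omega(y)=y,\qquad\kappa=\frac1{2\sqrt\pi},
\]
and every $f\in\FF$ is admissible. For $\lambda>0$, define a symmetric kernel by
\begin{equation}
\Gamma_\lambda(x,y)=\frac{x^2y}{\lambda(2\lambda+1)}\bigg(2+\int_1^{y/x}dt\,t^{-\lambda-1/2}\bigg),\qquad x\le y.\label{eq:Gamma}
\end{equation}

\begin{thm}\label{thm:scale}
For a scale family of index $a$ and an admissible density $f$, the constant in Eq.~\eqref{eq:main} depends on the family only through $\lambda=|a-\frac32|$. Denote it by $\CC_\lambda(f)$.
\begin{enumerate}
\item[(i)] $\CC_0(f)=0$.
\item[(ii)] If $\lambda>0$, then $v^*$ is, up to null sets, the only finite positive solution of
\begin{equation}
v^2(x)f(x)=\kappa\int_0^\infty dy\,\frac{\Gamma_\lambda(x,y)}{v^3(y)}\label{eq:law}
\end{equation}
with $\int f/v<\infty$, and $\CC_\lambda(f)=\frac54\kappa\int f/v^*>0$.
\item[(iii)] If $0<\lambda<\lambda'$ and $f\in\FF$, then
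\begin{equation}
\bigg(\frac{\lambda'(2\lambda'+1)}{\lambda(2\lambda+1)}\bigg)^{1/5}\le\frac{\CC_{\lambda'}(f)}{\CC_\lambda(f)}\le\Big(\frac{\lambda'}\lambda\Big)^{2/5}.\label{eq:ratio}
\end{equation}
For log-normal $f$ with logarithmic variance $\Sigma^2$, the ratio tends to the lower bound as $\Sigma\to0$ and to the upper bound as $\Sigma\to\infty$.
\end{enumerate}
\end{thm}

Abramson's rule makes the left-hand side of Eq.~\eqref{eq:law} constant. The right-hand side is the correction required by the integrated error. It shows that the best bandwidth at one point depends on the whole density.

\section{Application\label{sec:application}}

Once the bandwidth may depend on the sample, all five proper estimators of \cite{Hoffmann2015} are scale families. They are listed in Table~\ref{tbl:kernels}, together with a sixth family that we introduce below. A constant bandwidth $\varsigma$ in the parametrisation of \cite{Hoffmann2015} corresponds to $\sigma^2(y)=\varsigma^2/y$ for G and RIG, $\sigma^2(y)=\varsigma^2$ for LN and BS, and $\sigma^2(y)=\varsigma^2y$ for IG.

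\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
Kernel & Density of $u=\log\xi_\sigma$, up to a factor & Preserves & $a$ & $\lambda$\\
\hline
G & $\e^{u}\exp\{-(\e^u-1-u)/\sigma^2\}$ & $1/x$ & $2$ & $1/2$\\
LN & $\exp\{-u^2/2\sigma^2\}$ & $\log x$ & $1$ & $1/2$\\
BS & $\cosh(u/2)\exp\{-(\cosh u-1)/\sigma^2\}$ & $\log x$ & $1$ & $1/2$\\
IG & $\e^{-u/2}\exp\{-(\cosh u-1)/\sigma^2\}$ & $x$ & $0$ & $3/2$\\
RIG & $\e^{u/2}\exp\{-r(\cosh(u-\log r)-1)/\sigma^2\}$ & $x$ & $0$ & $3/2$\\
Critical & $\e^{u/4}\exp\{-u^2/2\sigma^2\}$ & $x^{-1/2}$ & $3/2$ & $0$
\end{tabular}
\medskip
\caption{\label{tbl:kernels}Six scale families and the function whose mean each preserves. For RIG, $r=1-\sigma^2$ and $\sigma<1$. The other families allow all $\sigma>0$.}
\end{table}

To check (S1), note that the gamma factor has shape $1+\sigma^{-2}$ and scale $\sigma^2$, so $\langle\xi_\sigma^{-1}\rangle=1$. For LN and BS, $\log\xi_\sigma$ is symmetric. The IG factor has mean one, and the RIG factor has mean $r+\sigma^2=1$. In the last row, $\log\xi_\sigma$ is normal with mean $\sigma^2/4$ and variance $\sigma^2$, so $\langle\xi_\sigma^{-1/2}\rangle=1$.

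For (S2), put $u=\sigma z$. Each expression in the table tends to $\e^{-z^2/2}$ and, for small $\sigma$, is at most $C\exp\{\sigma|z|-c\min(z^2,|z|/\sigma)\}$. Dominated convergence takes care of the normalising factors. For (S3), the density of $\xi_\sigma$ on $[\frac12,2]$ is at most $\sigma^{-2}$ for G and at most $C/\sigma$ for the others.

\subsection{Ranking the established estimators}

To include densities that do not vanish at the origin, let $\FF_0$ be the set of positive densities for which $f$, $xf'$ and $x^2f''$ lie in $L^2$ and are bounded near zero.

\begin{thm}\label{thm:ranking}
For every $f\in\FF$, the limit of $n^{4/5}M_n(f)$ is $\CC_{1/2}(f)$ for the G, LN and BS estimators and $\CC_{3/2}(f)$ for the IG and RIG estimators. These constants satisfy
\[
6^{1/5}\le\CC_{3/2}(f)/\CC_{1/2}(f)\le9^{1/5},
\]
and neither bound can be improved. For $f\in\FF_0\setminus\FF$, the limit is still $\CC_{1/2}(f)$ for the G estimator, while $M_n(f)=\infty$ for the other four.
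\end{thm}

In the limit, the IG and RIG estimators thus need between $6^{1/4}\approx1.57$ and $9^{1/4}\approx1.73$ times as many samples as the other three. The G, LN and BS estimators also share their optimal effective bandwidth. It solves Eq.~\eqref{eq:law} with
\[
\Gamma_{1/2}(x,y)=x^2y\,\big(2+\log(y/x)\big),\qquad x\le y .
\]

The constant is nearly explicit for a log-normal reference density. Let
\[
J(f)=\int_0^\infty dy\,y^{-3/4}f^{3/2}(y).
\]
For logarithmic mean $\mu$ and variance $\Sigma^2$,
\[
J(f)=(2\pi\Sigma^2)^{-3/4}(4\pi\Sigma^2/3)^{1/2}\exp\Big(\frac{25\Sigma^2}{48}-\frac{5\mu}4\Big),
\]
and we show in Appendix~\ref{app:proofs} that, if $\Sigma^2<12$,
\begin{equation}
1\le\frac{\CC_{1/2}(f)}{\frac54\,2^{-1/5}\,(\kappa J(f))^{4/5}}\le\Big(1-\frac{\Sigma^2}{12}\Big)^{-2/5}.\label{eq:reference}
\end{equation}
For the example $\mu=\Sigma=1$ used in \cite{Hoffmann2015}, the optimal asymptotic MISE is therefore between $63\%$ and $66\%$ of that of the LN estimator with the best constant $\sigma$.

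\subsection{An estimator with the critical shift}

Theorem~\ref{thm:scale} singles out the shift $\delta(y)=3/(4y)$, halfway between those of the LN and G kernels. We propose the \emph{critical estimator}
\begin{equation}
\hat f(x)=\frac1n\sum_{i=1}^n\mathrm{LN}\Big(x;\log X_i+\frac{\sigma^2(X_i)}4,\ \sigma^2(X_i)\Big),\label{eq:critical}
\end{equation}
where $\mathrm{LN}(x;\mu,\sigma^2)$ is the log-normal density. This is the last row of Table~\ref{tbl:kernels}. By Theorem~\ref{thm:scale} and Lemma~\ref{lem:scale}, it has $M_n(f)=o(n^{-4/5})$ for every $f\in\FF\cup\FF_0$, which none of the other five achieves for any such $f$. The size of the gain is set by the upper tail.

\begin{thm}\label{thm:critical}
Let $f\in\FF$ and $p(u)=\e^{u/2}f(\e^u)$. Suppose that $\log p$ is concave and that $|(\log p)^{(j)}|\le C(1+|\log p|)$ for $j=1,\ldots,4$. Let $B_n$ be the largest solution of $p(B_n)=n^{-2/5}$. Then the critical estimator satisfies
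\[
M_n(f)\sim\frac54\Big(\frac{\kappa J(f)}n\Big)^{4/5}(4B_n)^{-1/5}.
\]
\end{thm}

For log-normal $f$, we have $B_n\sim\Sigma(\frac45\log n)^{1/2}$, and the optimal rate is $n^{-4/5}(\log n)^{-1/10}$. For gamma and log-logistic densities with shape parameter above one, the rates are $n^{-4/5}(\log\log n)^{-1/5}$ and $n^{-4/5}(\log n)^{-1/5}$, respectively. On compact sets, the rules constructed in the proof follow the plugin expression
\[
h(y)=\big(4\kappa J(f)B_n/n\big)^{1/5}\,y^{3/4}f^{-1/2}(y).
\]

The critical shift also helps when $\sigma$ is constant. For $f\in\FF$, Eq.~\eqref{eq:multiplier} below shows that the integrated squared bias of any scale family is asymptotic to
\[
\frac{\sigma^4}4\int du\,\Big(p''^2+\big(\lambda^2+\tfrac14\big)p'^2+\frac{\lambda^2}4p^2\Big),
\]
which is smallest at $\lambda=0$. The leading term of the variance does not depend on $\lambda$. With the log-normal reference density, the best constant bandwidth in Eq.~\eqref{eq:critical} is
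\[
\sigma^*=\frac{2^{4/5}\Sigma\exp(\Sigma^2/20)}{(12+2\Sigma^2)^{1/5}}\,n^{-1/5}.
\]
The idea of adjusting the offset of a kernel to reduce the integrated squared bias at a constant bandwidth occurs, for improper estimators, in the work of Igarashi and Kakizawa \cite{Igarashi2014,Igarashi2016}.

\section{Discussion\label{sec:discussion}}

We have found the smallest asymptotic MISE of sample-smoothing estimators with a natural scale, and the bandwidth profile that every optimal sequence must approach. For scale families, everything that distinguishes one kernel from another reduces to the number $|a-\frac32|$. Among the five established proper estimators, the optimally tuned gamma estimator is never beaten asymptotically on $\FF\cup\FF_0$, and the IG and RIG estimators always are. The critical estimator beats all five.

The results have limits. They concern densities that are positive throughout the interval, and convergence is not claimed to be uniform in $f$. It may be slow, because optimal rules make use of the tails. The profile $n^{-1/5}v^*$ describes optimal sequences on compact sets and may need modification near the endpoints. The lower bounds cover bandwidth functions computed from $f$ or from independent data, but not bandwidths that depend on the other samples in Eq.~\eqref{eq:estimator}. A finite-sample comparison and an extension to bandwidth matrices remain open.

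\appendix

\section{Proofs\label{app:proofs}}

Unless stated otherwise, $\eps=n^{-1/5}$.

\begin{lem}\label{lem:purify}
The infimum of $R_n(\pi,f)$ over rules equals its infimum over bandwidth functions.
\end{lem}

\begin{proof}
This is an elimination of randomisation in the spirit of \cite{Dvoretzky1951}. Let $V_\pi f<\infty$, and represent $\pi(y,\cdot)$ as the law of $S(y,\upsilon)$, with $S$ measurable and $\upsilon$ uniform on $(0,1)$. Split $I$ into intervals $I_1,\ldots,I_N$ of probability $1/N$. Draw independent uniform variables $\upsilon_j$ and put $\sigma(y)=S(y,\upsilon_j)$ on $I_j$.

The expectation of $V_\sigma f$ over the $\upsilon_j$ is $V_\pi f$. The function $T_\sigma f$ is a sum of $N$ independent terms and has expectation $T_\pi f$. By the Cauchy--Schwarz inequality, the squared norms of these terms add up to at most $V_\sigma f/N$. The expectation of $R_n(\sigma,f)$ is thus at most $R_n(\pi,f)+V_\pi f/N$. Some realisation does at least as well, and $N$ is arbitrary.
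\end{proof}

\begin{lem}\label{lem:pointwise}
Let $\phi$ be $s$-convex. The following holds for almost every $y$. For any sequences $\eps_n\to0$ and $\sigma_n$, the quantities
\[
q_n(y)=2\eps_n^{-2}\big(\langle\phi(Y_{\sigma_n})\rangle-\phi(y)\big)+\eps_n\|W_{\sigma_n}(y,\cdot)\|^2
\]
are non-negative and satisfy $\liminf q_n(y)\ge c_\kappa m_\phi^{1/3}(y)$. If they converge to this bound, then $\sigma_n\omega(y)/\eps_n\to(\kappa/2m_\phi(y))^{1/3}$.
\end{lem}

\begin{proof}
Take $y$ at which the monotone function $\phi'/s'$ is differentiable with derivative $m/s'(y)$, where $m=m_\phi(y)$. The function
\[
\Delta(x)=\phi(x)-\phi(y)-\frac{\phi'(y)}{s'(y)}\big(s(x)-s(y)\big)
\]
is non-negative and equals $\frac m2(x-y)^2+o((x-y)^2)$ near $y$. By (W1), $\langle\phi(Y_\sigma)\rangle-\phi(y)=\langle\Delta(Y_\sigma)\rangle$, so $q_n\ge0$.

If $m=0$ and $q_n\to0$, then $\eps_n\|W_{\sigma_n}(y,\cdot)\|^2\to0$, and (W2) forces $\sigma_n/\eps_n\to\infty$.

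If $m>0$, convexity shows that $\Delta$ is bounded away from zero outside each neighbourhood of $y$. Along any subsequence on which $q_n$ is bounded, we therefore have $Y_{\sigma_n}\to y$ in probability, and hence $\sigma_n\to0$. Put $v_n=\sigma_n\omega(y)/\eps_n$. Condition (W2) and Fatou's lemma for convergence in law give
\[
q_n\ge(1+o(1))\,(mv_n^2+\kappa/v_n).
\]
Both claims now follow from Eq.~\eqref{eq:elementary}.
\end{proof}

We will round bandwidths at random to a geometric grid. For $\eta>0$, let $\Lambda_j$, $j\in\mathbb Z$, be the piecewise linear hat functions on $(0,\infty)$ with nodes $\e^{j\eta}$. Put $\theta_j(t)=\langle\Lambda_j(t\Upsilon)\rangle$, where $\Upsilon$ has mean one and a smooth density supported in $[\e^{-\eta},\e^\eta]$. The functions $\theta_j(t)=\theta_0(\e^{-j\eta}t)$ are smooth and non-negative, and
\begin{equation}
\sum_j\theta_j(t)=1,\qquad\sum_j\e^{j\eta}\theta_j(t)=t,\qquad\theta_j(t)=0\ \text{ if }|\log t-j\eta|>2\eta.\label{eq:theta}
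\end{equation}
For a positive function $v\in H^2_\loc(I)$, define
\[
b_{k,v}=\tfrac12L^*(\chi_kv^2f),\qquad w_{k,v}=\kappa\int\chi_kf/v .
\]

\begin{lem}\label{lem:rules}
There are rules $\pi_n$, constructed from $\rho_n,\chi_k,v,\eta$ without further reference to $f$, such that
\begin{align*}
\limsup_n\big\|\eps^{-2}(T_{\pi_n}f-f)-b_{k,v}\big\|&\le d_k^{1/2},\\
\limsup_n\eps V_{\pi_n}f&\le\e^\eta w_{k,v}+d_k .
\end{align*}
\end{lem}

\begin{proof}
At $y$, use $\rho_n$ with probability $1-\chi_k$ and the bandwidth $\eps\e^{j\eta/2}$ with probability $\chi_k\theta_j(v^2/\omega^2)$. Definition~\ref{def:admissible} bounds the contribution of the first part. The functions $g_j=\chi_k\theta_j(v^2/\omega^2)f$ lie in $H^2$, have compact support, and vanish for all but finitely many $j$. By (W3) and Eq.~\eqref{eq:theta}, their contribution to the scaled bias tends to
\[
\sum_j\tfrac12\e^{j\eta}L^*(\omega^2g_j)=b_{k,v}.
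\]
By (W2), their contribution to $\eps V_{\pi_n}f$ tends to $\kappa\sum_j\e^{-j\eta/2}\int g_j/\omega\le\e^\eta w_{k,v}$.
\end{proof}

\begin{lem}\label{lem:evaluate}
For $\phi\in L^2$, let $E_k=\inf_v\{2(\phi,b_{k,v})+w_{k,v}\}$. If $E_k>-\infty$ for all large $k$, then $\phi$ has an $s$-convex version, and $E_k-\|\phi\|^2\le D(\phi)$ for all $k$.
\end{lem}

\begin{proof}
Let $\psi\ge0$ be smooth with compact support, and take $k$ so large that $E_k>-\infty$ and $\chi_k=1$ on this support. Choosing $v^2=1+t\psi/f$ and letting $t\to\infty$ gives $(\phi,L^*\psi)\ge0$. Hence $\nu=L\phi$ is a non-negative Radon measure and $\phi$ is $s$-convex. For every $k$ and $v$, mollification gives
\[
2(\phi,b_{k,v})+w_{k,v}=\int\nu(dy)\,\chi_kfv^2+\kappa\int dy\,\chi_kf/v .
\]
A Borel function with values in $[1/N,N]$ is the $(\nu+dy)$-almost everywhere limit of smooth functions with values in that interval. The right-hand side is therefore at least $E_k$ for such Borel $v$ too. Take $v=1/N$ on a Lebesgue null set carrying the singular part of $\nu$. Elsewhere, take $(\kappa/2m_\phi)^{1/3}$ clipped to $[1/N,N]$. As $N\to\infty$, the right-hand side decreases to $c_\kappa\int\chi_kfm_\phi^{1/3}$.
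\end{proof}

\begin{lem}\label{lem:projection}
Let $P\subset L^2\times[0,\infty)$ be convex and non-empty, and put $r=\inf_P(\|b\|^2+w)$. There is $\phi\in L^2$ with $\|\phi\|^2\le r$ such that
\[
2(\phi,b)+w-\|\phi\|^2\ge r\qquad\text{for all }(b,w)\in P.
\]
\end{lem}

\begin{proof}
By the parallelogram law, a minimising sequence converges to some pair $(\phi,r-\|\phi\|^2)$. Convexity gives
\[
\|(1-t)\phi+tb\|^2+(1-t)(r-\|\phi\|^2)+tw\ge r
\]
for $0\le t\le1$, with equality at $t=0$. Differentiate there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_n=\eps^{-4}\inf_\pi R_n(\pi,f)$. Lemma~\ref{lem:rules} shows that $r=\limsup r_n$ is finite. By Eq.~\eqref{eq:mise-R} and Lemma~\ref{lem:purify}, $n^{4/5}M_n(f)=r_n+o(1)$.

\emph{Lower bound.} Let $\phi\in L^2$ be $s$-convex. Let $\sigma_n(\cdot)$ be bandwidth functions with $V_{\sigma_n}f<\infty$, and put $b_n=\eps^{-2}(T_{\sigma_n}f-f)$. Fubini's theorem gives the identity
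\begin{equation}
\eps^{-4}R_n(\sigma_n,f)=\|b_n-\phi\|^2+\int fq_n-\|\phi\|^2,\label{eq:identity}
\end{equation}
with $q_n$ as in Lemma~\ref{lem:pointwise}. That lemma and Fatou's lemma yield $\liminf r_n\ge D(\phi)$.

\emph{Upper bound.} Rules can be mixed, so the pairs $(\eps^{-2}(T_\pi f-f),\eps V_\pi f)$ with $V_\pi f<\infty$ form a convex set. Let $\phi_n$ be given by Lemma~\ref{lem:projection} for this set. Pass to a subsequence along which $r_n\to r$ and $\phi_n$ converges weakly to some $\phi^*$. Insert the rules of Lemma~\ref{lem:rules} into the inequality of Lemma~\ref{lem:projection}. Letting $n\to\infty$ and then $\eta\to0$, and using weak lower semicontinuity of the norm, we obtain
\[
2(\phi^*,b_{k,v})+w_{k,v}-\|\phi^*\|^2\ge r-2(rd_k)^{1/2}-d_k
\]
for all $v$ and all large $k$. By Lemma~\ref{lem:evaluate}, $\phi^*$ is $s$-convex and $D(\phi^*)\ge r$. Together with the lower bound, this shows that $\phi^*$ is a maximiser and proves Eq.~\eqref{eq:main}.

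\emph{Optimal sequences.} Apply Eq.~\eqref{eq:identity} to an optimal sequence and any maximiser $\phi$, and put $q=c_\kappa m_\phi^{1/3}$. The left-hand side tends to $\int fq-\|\phi\|^2$. Fatou's lemma forces $b_n\to\phi$ and $\int fq_n\to\int fq$. In particular, the maximiser is unique. Dominated convergence gives $\int f(q-q_n)_+\to0$, so $\int f|q_n-q|\to0$. Every subsequence thus has a further subsequence along which $q_n\to q$ almost everywhere. The last part of Lemma~\ref{lem:pointwise} completes the proof.
\end{proof}

On the half-line, we use the isometry $g\mapsto\tilde g(u)=\e^{u/2}g(\e^u)$ from $L^2(0,\infty)$ to $L^2(\mathbb R)$. Note that $p=\tilde f$, and that $p\in H^2(\mathbb R)$ if and only if $f,xf',x^2f''\in L^2$.

\begin{lem}\label{lem:scale}
Every scale family is regular, with the parameters stated in Section~\ref{sec:scale}, and every $f\in\FF$ is admissible. For the gamma and critical families, every $f\in\FF_0$ is also admissible. In each case, $\rho_n$ and $\chi_k$ can be chosen independently of $f$.
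\end{lem}

\begin{proof}
Condition (W1) is (S1). If $K_\sigma$ is the density in (S2), then
\[
\sigma y\|W_\sigma(y,\cdot)\|^2=\int dz\,K_\sigma^2(z)\e^{-\sigma z}\to\frac1{2\sqrt\pi}.
\]
The rest of (W2) follows from Scheff\'e's lemma and (S3).

Write $\ell=\log\xi_\sigma$. For complex $z$, we have $|\e^{z\ell}-1-z\ell|\le|z|^2\ell^2\e^{|\ell\,\mathrm{Re}\,z|}$. Thus (S2) gives $\sigma^{-2}\langle\e^{z\ell}-1-z\ell\rangle\to z^2/2$. Taking $z=1-a$ and using (S1), we find $\sigma^{-2}\langle\ell\rangle\to(a-1)/2$; for $a=1$ this is immediate from (S1). For $z=-\frac12+it$ and small $\sigma$, it follows that
\begin{equation}
|\langle\xi_\sigma^z\rangle-1|\le C\sigma^2(1+t^2),\qquad\frac{\langle\xi_\sigma^z\rangle-1}{\sigma^2}\to\frac{z(z-1+a)}2.\label{eq:multiplier}
\end{equation}
The Fourier transform of $\tilde g$ is the Mellin transform $\int dx\,g(x)x^z$. The operator $T_\sigma$ multiplies it by $\langle\xi_\sigma^z\rangle$, and the operator $g\mapsto L^*(x^2g)$ multiplies it by $z(z-1+a)$. Plancherel's theorem and dominated convergence give (W3) for all $g$ with $\tilde g\in H^2$. For $g\ge0$ and small $\sigma$, we also obtain
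\begin{equation}
\|T_\sigma g-g\|\le C\sigma^2\|\tilde g\|_{H^2},\qquad V_\sigma g\le\frac C\sigma\int dy\,\frac{g(y)}y.\label{eq:bounds}
\end{equation}

Let $\chi_k(y)=\chi(k^{-1}\log y)$, where $\chi$ is a smooth cut-off equal to one near zero. For $f\in\FF$, both $\|\tilde g\|_{H^2}$ and $\int g/y$ tend to zero when $g=(1-\chi_k)f$. Thus $f$ is admissible, with $\rho_n$ the constant bandwidth $\eps$.

For the gamma and critical families, Eq.~\eqref{eq:bounds} holds for all $\sigma>0$. Indeed, $|\langle\xi_\sigma^z\rangle|\le\langle\xi_\sigma^{-1/2}\rangle\le1$, while $y\|W_\sigma(y,\cdot)\|^2$ is at most $\sigma^{-2}$ for the former and equals $\kappa/\sigma$ for the latter. Choose a smooth partition of unity $(\psi_j)_{j\ge0}$ on $\mathbb R$ with uniformly bounded first and second derivatives, with $\psi_0$ supported in $[-1,\infty)$ and $\psi_j$ in $[-j-1,-j+1]$ for $j\ge1$. Let $\rho_n$ use the bandwidth $\eps\e^{j/8}$ with probability $\psi_j(\log y)$. For $f\in\FF_0$, the pieces $g_{jk}=\psi_j(\log y)(1-\chi_k)f$ satisfy $\|\tilde g_{jk}\|_{H^2}\le C\e^{-j/2}$ and $\int g_{jk}/y\le C$, and both quantities vanish as $k\to\infty$. By dominated convergence,
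\[
d_k\le C\Big(\sum_j\e^{j/4}\|\tilde g_{jk}\|_{H^2}\Big)^2+C\sum_j\e^{-j/8}\int\frac{g_{jk}}y\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
\emph{Representation.} Let $\phi\in L^2$ be $s$-convex and put $\nu=L\phi$. The function $x^a\phi'(x)$ is non-decreasing, with derivative $x^a\nu$. As $\phi$ is eventually monotone, it tends to zero at infinity.

If $x^a\phi'$ has a non-zero limit at infinity, then $|\phi(x)|\ge c\int_x^\infty dt\,t^{-a}$ for large $x$. This contradicts $\phi\in L^2$ when $a\le\frac32$. If $a\ge\frac32$ and $x^a\phi'$ has a non-zero limit at the origin, then $|\phi(x)|\ge cx^{1-a}$ for small $x$, which is again impossible. For $a=\frac32$, both limits vanish, so $\phi=0$. This proves (i).

For $a\ne\frac32$, integrating twice gives $\phi=\int\nu(dy)\,G(\cdot,y)$, where
\[
G(x,y)=\begin{cases}\ \ y^a\int_{\min(x,y)}^y dt\,t^{-a}&\text{if }a<\frac32,\\[3pt]
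-y^a\int_{\max(x,y)}^\infty dt\,t^{-a}&\text{if }a>\frac32.\end{cases}
\]
In both cases, $G$ has constant sign, and for $z=-\frac12+it$,
\[
\int dx\,G(x,y)x^z=\frac{y^{z+2}}{(z+1)(z+2-a)}.
\]
By Plancherel's theorem, $(G(\cdot,x),G(\cdot,y))=(xy)^{3/2}\gamma_\lambda(\log(y/x))$, where $\gamma_\lambda$ has Fourier transform
\begin{equation}
\hat\gamma_\lambda(t)=\frac1{(t^2+\frac14)(t^2+\lambda^2)}.\label{eq:gamma-hat}
\end{equation}
Thus $\gamma_\lambda$ is the convolution of $\e^{-|u|/2}$ and $\e^{-\lambda|u|}/(2\lambda)$, that is,
\[
\gamma_\lambda(u)=\frac{\e^{-|u|/2}}{\lambda(2\lambda+1)}\bigg(2+\int_0^{|u|}dt\,\e^{-(\lambda-1/2)t}\bigg).
\]
The inner product is therefore $\Gamma_\lambda(x,y)$. Writing $\Gamma_\lambda[\cdot,\cdot]$ for the associated bilinear form, we have $\|\phi\|^2=\Gamma_\lambda[\nu,\nu]$.

Conversely, every measure $\nu\ge0$ with $\Gamma_\lambda[\nu,\nu]<\infty$ defines in this way an $s$-convex $\phi\in L^2$ with $L\phi=\nu$. Since $\Gamma_\lambda>0$, removing a non-zero singular part of $\nu$ increases $D$. Hence
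\begin{equation}
\CC_\lambda(f)=\max_{m\ge0}\Big\{c_\kappa\int fm^{1/3}-\Gamma_\lambda[m,m]\Big\},\label{eq:energy}
\end{equation}
where $m$ ranges over functions with $\Gamma_\lambda[m,m]<\infty$.

\emph{The integral equation.} Let $m$ be the maximiser. If $m$ vanished on a compact set $E$ of positive measure, adding $t1_E$ would gain a multiple of $t^{1/3}$ and lose $O(t)$. So $m>0$ almost everywhere. Differentiating along $m(1+t1_E)$ for arbitrary Borel sets $E$ gives
\[
\frac{c_\kappa}3f(x)m^{-2/3}(x)=2\int dy\,\Gamma_\lambda(x,y)m(y).
\]
With $m=\kappa/(2v^3)$, this is Eq.~\eqref{eq:law}. It implies
\begin{equation}
\Gamma_\lambda[m,m]=\frac\kappa4\int\frac fv,\qquad c_\kappa\int fm^{1/3}=\frac{3\kappa}2\int\frac fv,\label{eq:split}
\end{equation}
which gives the value of $\CC_\lambda(f)$.

Conversely, let $v$ be any solution with $\int f/v<\infty$, so that Eq.~\eqref{eq:split} holds. By Eq.~\eqref{eq:elementary}, the objective in Eq.~\eqref{eq:energy} at any $m'$ is at most
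\[
2\Gamma_\lambda[m,m']+\kappa\int\frac fv-\Gamma_\lambda[m',m']\le\Gamma_\lambda[m,m]+\kappa\int\frac fv .
\]
The right-hand side is the objective at $m$. So $m$ is the unique maximiser, which proves (ii).

\emph{Comparison.} Put $F(u)=\e^{u/6}f(\e^u)$, $g(u)=\e^{5u/2}m(\e^u)$ and $Q_\lambda[g]=(g,\gamma_\lambda*g)$. Optimising Eq.~\eqref{eq:energy} over multiples of $m$ gives
\begin{equation}
\CC_\lambda(f)=\frac54\kappa^{4/5}N_\lambda,\qquad N_\lambda=\sup_{g\ge0}\frac{(\int Fg^{1/3})^{6/5}}{Q_\lambda[g]^{1/5}}.\label{eq:N}
\end{equation}
By monotone convergence, it suffices to consider bounded $g$ of compact support. For $\lambda<\lambda'$, the explicit formula for $\gamma_\lambda$ and Eq.~\eqref{eq:gamma-hat} give, respectively,
\[
\frac{\lambda'(2\lambda'+1)}{\lambda(2\lambda+1)}\,Q_{\lambda'}[g]\le Q_\lambda[g]\le\Big(\frac{\lambda'}\lambda\Big)^2Q_{\lambda'}[g].
\]
This proves Eq.~\eqref{eq:ratio}.

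\emph{Sharpness.} For positive $U\in H^2(\mathbb R)$, let
\[
Q_\lambda^*[U]=\int\Big(U''^2+\big(\lambda^2+\tfrac14\big)U'^2+\frac{\lambda^2}4U^2\Big).
\]
Eq.~\eqref{eq:gamma-hat} implies $(U,g)^2\le Q_\lambda^*[U]Q_\lambda[g]$. With H\"older's inequality, this gives
\begin{equation}
N_\lambda\le\Big(\int F^{3/2}U^{-1/2}\Big)^{4/5}Q_\lambda^*[U]^{1/5}.\label{eq:holder}
\end{equation}
For log-normal $f$, the function $F$ is, after a translation, a multiple of $\e^{-u^2/2\Sigma^2}$. Take $g=F^{3/2}$ in Eq.~\eqref{eq:N} and $U=\gamma_\lambda$ in Eq.~\eqref{eq:holder}. We have $\int F^{3/2}=J(f)$, $\gamma_\lambda\le\gamma_\lambda(0)$ and $Q^*_\lambda[\gamma_\lambda]=\gamma_\lambda(0)$. Hence
\begin{equation}
1\le\frac{N_\lambda\,\gamma_\lambda(0)^{1/5}}{J(f)^{4/5}}\le\Big\langle\big(\gamma_\lambda(0)/\gamma_\lambda(Z)\big)^{1/2}\Big\rangle^{4/5},\label{eq:narrow}
\end{equation}
where $Z$ is centred normal with variance $2\Sigma^2/3$. The right-hand side tends to one as $\Sigma\to0$, and $\gamma_\lambda(0)=2/(\lambda(2\lambda+1))$. This proves that the lower bound is sharp.

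As $\Sigma\to\infty$, take $g=U=F^{3/5}$. We have $Q_\lambda[g]\le4\lambda^{-2}\|g\|^2$ and $Q_\lambda^*[U]\sim\frac14\lambda^2\|U\|^2$. Thus $N_\lambda\sim(\lambda^2/4)^{1/5}\int F^{6/5}$, and the upper bound is sharp.
\end{proof}

Eq.~\eqref{eq:reference} follows from Eq.~\eqref{eq:narrow}, because $\gamma_{1/2}(u)=(2+|u|)\e^{-|u|/2}\ge2\e^{-u^2/8}$.

\begin{proof}[Proof of Theorem~\ref{thm:ranking}]
All claims except the last follow from Table~\ref{tbl:kernels}, Lemma~\ref{lem:scale} and Theorems~\ref{thm:main} and~\ref{thm:scale}. The LN and BS kernels have median $y$, and the IG and RIG kernels have mean $y$. Each thus puts mass at least $\frac12$ on $(0,2y)$, so $\|W_\sigma(y,\cdot)\|^2\ge1/(8y)$ for every $\sigma$. If $f\in\FF_0\setminus\FF$, then $\int f/y=\infty$, and $V_\pi f=\infty$ for every rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Write $B=B_n$ and $J=J(f)=\int du\,p^{3/2}\e^{-u/2}$. The functions $p^2$ and $p\e^{-u/2}$ are log-concave and integrable, so they decay exponentially in both directions. Consequently, $J<\infty$, $B\to\infty$, $B\le C\log n$, and $\int p^{1-c}\e^{-u/2}<\infty$ for some $c>0$. Log-concavity also gives $\int_B^\infty p\le Cn^{-2/5}$. By Eq.~\eqref{eq:mise-R} and Lemma~\ref{lem:purify}, it suffices to study $R_n$.

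\emph{Lower bound.} Let $m\ge0$ be bounded with compact support, and put
\[
\phi_0(x)=-2\int dy\,\frac{y^{3/2}m(y)}{\max(x,y)^{1/2}},\qquad\alpha=2\int dy\,y^{3/2}m(y).
\]
Then $\phi_0$ is bounded, non-positive and $s$-convex, with $L\phi_0=m$ and $\phi_0(x)=-\alpha x^{-1/2}$ for large $x$. Its truncation $\phi=\phi_01_{(0,\e^B)}$ satisfies
\[
\phi\ge\phi_0,\qquad\|\phi\|^2=\alpha^2B+O(1),\qquad\int f(\phi-\phi_0)=\alpha\int_B^\infty p=O(n^{-2/5}).
\]
Put $\eps_n=(B/n)^{1/5}$. For any bandwidth function $\sigma_n$, bound the squared norm of its bias $b$ from below by $2t(b,\phi)-t^2\|\phi\|^2$ with $t=\eps_n^2/B$. This gives
\[
n^{4/5}B^{1/5}R_n(\sigma_n,f)\ge\int fq_n-\alpha^2-O(B^{-2/5}),
\]
where $q_n$ is defined as in Lemma~\ref{lem:pointwise} from $\phi_0$ and $\eps_n$. The lower limit is therefore at least $c_\kappa\int fm^{1/3}-\alpha^2$. Let $m$ increase to $\kappa/(2v^3)$, where $v=(4\kappa J)^{1/5}y^{3/4}f^{-1/2}$. The bound tends to $(\frac32-\frac14)\kappa J(4\kappa J)^{-1/5}$, as required.

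\emph{Upper bound.} We work in the variable $u$ through the isometry $g\mapsto\tilde g$. The multiplier of $T_\sigma$ is $\exp\{-\sigma^2(t^2/2+it/4)\}$. Hence $T_\sigma=\exp(\sigma^2A)$ with $A=\frac12\partial_u^2+\frac14\partial_u$, and
\begin{equation}
\|T_\sigma\tilde g-\tilde g-\sigma^2A\tilde g\|\le C\sigma^4\|\tilde g\|_{H^4},\qquad V_\sigma g=\frac\kappa\sigma\int du\,\tilde g\,\e^{-u/2}.\label{eq:semigroup}
\end{equation}
Both $T_\sigma\tilde g$ and $V_\sigma g$ vanish as $\sigma\to\infty$. A very large bandwidth thus removes a part of $p$, with an error as small as we please. We will use a tapered square-root law and cancel the bias of the lower taper in this way.

Fix $0<\eta<\frac14$, and put $\beta=(4\kappa JB/n)^{1/5}$ and $\tau=n^{-(2-\eta)/5}$. Let $u_0$ be the smallest solution of $p(u_0)=\tau$, so that $u_0\to-\infty$. By log-concavity, $p\ge\tau$ on $[u_0,(1-\eta)B]$ for large $n$. The bound on $(\log p)'$ and Gr\"onwall's inequality give $p\le n^{-c}$ on $(-\infty,u_0+1]$.

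Let $\zeta_0$ be the convolution of $(1-\e^{-u/2})_+$ with a smooth probability density supported in $[0,1]$. Since $A$ annihilates $1$ and $\e^{-u/2}$, the function $A\zeta_0$ is one quarter of that density. Let $\zeta_1$ be smooth and non-increasing, equal to one on $(-\infty,0]$ and zero on $[1-\eta,\infty)$, with $\int\zeta_1'^2\le1+2\eta$. Define
\begin{gather*}
\zeta(u)=\zeta_0(u-u_0)\zeta_1(u/B),\qquad p_0=\beta^2(A\zeta_0)(\cdot-u_0),\qquad p_1=p-p_0,\\
S=\beta^2\Big(\frac\zeta{p_1}+\frac{(\log n)^{-4}}{p+\tau}+\frac1B\Big).
\end{gather*}
The function $p_0$ is non-negative, and it and its first four derivatives are $O(n^{-c}p)$. Our rule gives a very large bandwidth to the part $p_0$, and the bandwidth $\sigma_j=\e^{j\eta/2}$ to the part $p_1\theta_j(S)$.

We first bound the remainders in Eq.~\eqref{eq:semigroup}. Since $\beta^2/B\le S\le n^{-c}$, there are $O(\log n)$ non-zero parts. For $1\le i\le4$, the hypotheses give
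\[
|p^{(i)}|\le Cp(1+|\log p|)^i\le C(p+\tau)(\log n)^i .
\]
As $p\ge\tau$ on the support of $\zeta$, it follows that $|S^{(i)}|\le(\log n)^CS$. We also have $Sp\le C\beta^2\min(1,p/\tau)$ and
\[
\big\|\min(1,p/\tau)(1+|\log p|)^i\big\|\le C(\log n)^{i+1/2}.
\]
Because $\sigma_j^2\le\e^{2\eta}S$ on the support of $\theta_j(S)$, these bounds yield
\[
\sum_j\sigma_j^4\|p_1\theta_j(S)\|_{H^4}\le(\log n)^Cn^{-c}\beta^2=o(\beta^2B^{-1/2}).
\]

By Eq.~\eqref{eq:theta}, the bias is therefore $A(Sp_1)-p_0$, up to an error of norm $o(\beta^2B^{-1/2})$. The last two terms of $S$ contribute $O(\beta^2(\log n)^{-3/2})$ and $O(\beta^2/B)$, which are absorbed by this error. What remains is $\beta^2A\zeta-p_0$. It vanishes for $u\le0$. For $u>0$, it equals
\[
\beta^2\Big(\frac{\zeta_0\zeta_1'}{4B}+\frac{\zeta_0\zeta_1''}{2B^2}+\frac{\zeta_0'\zeta_1'}B\Big),
\]
with $\zeta_0$ evaluated at $u-u_0$ and $\zeta_1$ at $u/B$. Here $\zeta_0\to1$ and $\zeta_0'\to0$ uniformly. The squared norm of the bias is thus at most $(1+2\eta+o(1))\beta^4/(16B)$.

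The variance term is at most $\e^\eta\kappa n^{-1}\int p\e^{-u/2}S^{-1/2}$, up to the negligible contribution of $p_0$. Choose $c_1>0$ with $\zeta_1(c_1)\ge\frac12$. On $[u_0+1,c_1B]$, we have $\beta S^{-1/2}\le(p/\zeta)^{1/2}$, where $\zeta$ is bounded below and tends to one pointwise. By dominated convergence, this interval contributes at most $(J+o(1))/\beta$ to the integral. On its complement, $\beta S^{-1/2}\le B^{1/2}$, and $p\e^{-u/2}$ has integral $O(n^{-c}+\e^{-cB})$. The complement therefore contributes $o(1/\beta)$. Altogether,
\[
\inf_\pi R_n(\pi,f)\le(1+o(1))\Big((1+2\eta)\frac{\beta^4}{16B}+\e^\eta\frac{\kappa J}{n\beta}\Big).
\]
Substituting $\beta$ and letting $\eta\to0$ completes the proof.
\end{proof}

\section{Cross-validation\label{app:cv}}

The constant $\CC(f)$ can be attained without solving the variational problem. The selection step below is the standard hold-out version of least-squares cross-validation.

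\begin{thm}
Fix a regular family, rules $\rho_n$ and cut-offs $\chi_k$. There is a data-driven choice of a rule such that the resulting estimator, built from $n-o(n)$ of the samples, satisfies
\[
\limsup_{n\to\infty}n^{4/5}\mise\,\hat f\le\CC(f)
\]
for every bounded density $f$ that is admissible with these $\rho_n$ and $\chi_k$.
\end{thm}

\begin{proof}
Let $P_k$ be the convex hull of the pairs $(b_{j,v},w_{j,v})$ with $j\ge k$. Lemmas~\ref{lem:projection} and~\ref{lem:evaluate} show that
\[
\inf_{P_k}\big(\|b\|^2+w\big)\le\CC(f).
\]
The pairs depend continuously on $v\in H^2_\loc$. The infimum is thus unchanged if we use rational convex combinations and restrict $v$ to a fixed countable dense set of positive functions. Form the corresponding mixtures of the rules of Lemma~\ref{lem:rules}, with rational $\eta$. This gives a countable list of sequences of rules that does not depend on $f$. Since $\sup_{j\ge k}d_j\to0$, for each $t>0$ some member of the list has $\limsup n^{4/5}R_n\le\CC(f)+t$.

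Hold out $n'=\lceil n/\log n\rceil$ samples. From the others, compute the estimators $\hat f_j$ for the first $\lceil\log n\rceil$ members of the list, omitting any that are undefined or not in $L^2$. Let $\hat f$ be the candidate that minimises $\|\hat f_j\|^2-2\mathbb P'\hat f_j$, where $\mathbb P'$ denotes the average over the held-out samples.

Fix a member $j$ with the property above, and let $\Xi$ be the maximum of $|\mathbb P'g-(f,g)|/\|g\|$ over the non-zero differences $g=\hat f_i-\hat f_j$. Conditioning on the candidates gives
\[
\langle\Xi^2\rangle\le\frac{\lceil\log n\rceil\sup f}{n'}=o(n^{-4/5}).
\]
By the choice of $\hat f$,
\[
\|\hat f-f\|^2-\|\hat f_j-f\|^2\le2\Xi\big(\|\hat f-f\|+\|\hat f_j-f\|\big).
\]
Hence $\|\hat f-f\|\le\|\hat f_j-f\|+2\Xi$. Take root mean squares, let $n\to\infty$, and then let $t\to0$.
\end{proof}

\end{document}
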